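# A Short and Exact Analysis of PFSUM for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits PFSUM, the learning-augmented algorithm for the Bahncard problem due to Zhao, Tang, Chen and Deng. Their main theorem gives its competitive ratio as a function of the prediction error, and is argued through a long case analysis. We replace that analysis with one cost identity and two short lemmas. The new proof also shows that the published formula is too small for small positive errors, so the theorem cannot be proved exactly as stated. We prove the formula wherever it is true, determine the correct value everywhere else, and give matching lower bounds. The published consistency and robustness remain valid.

## 1 Introduction

A Bahncard is a rail pass that costs $C$ and, for a period of length $T$, lowers every ticket price $p$ to $\beta p$, where $0\le\beta<1$. In the Bahncard problem [1], a traveler must decide online when to buy such passes so as to spend as little as possible. A card pays for itself once the tickets it covers are worth $\gamma:=C/(1-\beta)$.

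Zhao et al. [2] proposed a natural way of using predictions for this problem. Their algorithm PFSUM buys a card when the ticket cost of the last $T$ time units and the predicted ticket cost of the next $T$ time units both reach $\gamma$. Their main theorem states that, under maximum prediction error $\eta$, its competitive ratio is

$$
R(\eta)=\begin{cases}\dfrac{2\gamma+(2-\beta)\eta}{(1+\beta)\gamma+\beta\eta} & 0\le\eta\le\gamma,\\[3mm] \dfrac{(3-\beta)\gamma+\eta}{(1+\beta)\gamma+\beta\eta} & \eta>\gamma.\end{cases}\tag{1}
$$

The argument sorts the overlaps between online and optimal cards into six patterns. One pattern does not obey the bound on its own, so it is paired with an earlier pattern found by backtracking, which creates four further cases. Most cases are computed twice, for $\eta\le\gamma$ and for $\eta>\gamma$.

In this paper, we analyze the whole request sequence at once. Each card bought by PFSUM covers tickets worth either more than $\gamma$, leaving a *surplus*, or at most $\gamma$, leaving a *deficit*. One lemma bounds the total surplus from below, and another bounds the total deficit from above. Together with one family of instances, they give

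$$
\mathtt{CR}_{\mathsf{PFSUM}}(\eta)=\begin{cases}\dfrac{2\gamma+(4-2\beta)\eta}{(1+\beta)(\gamma+\eta)} & 0<\eta<\dfrac{\beta\gamma}{2-\beta},\\[3mm] R(\eta) & \text{otherwise.}\end{cases}\tag{2}
$$

In the first range, this value is strictly larger than $R(\eta)$, so **the bound (1) is false there**. Section 5 gives a counterexample with eleven requests, and Appendix A identifies the faulty step in [2].

## 2 Related Work

**The Bahncard problem.** Fleischer [1] introduced the problem and showed that the best deterministic competitive ratio is $2-\beta$. Karlin et al. [3] obtained the randomized ratio $e/(e-1+\beta)$. Wang et al. [4] studied an extension to the reservation of cloud instances. For the related parking permit problem, Coester and Turoczy [5] recently gave simple primal-dual analyses.

**Learning-augmented algorithms.** The notions of consistency and robustness come from [6, 7]. Bamas et al. [8] and Drygala et al. [9] designed Bahncard algorithms that receive a suggested purchase schedule.

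The closest work is [2], which contains the only earlier analysis of PFSUM that we know of. We borrow four ideas from it:

- the division of time into on and off phases;
- cutting an interval where its accumulated cost reaches $\gamma$ (used in Lemma 4.1);
- the observation that a purchase certifies cost in the preceding on and off phases (used in Lemma 4.2);
- the tight example for its Pattern IV, which becomes the first four requests of our lower bound.

Lemma 3.1 is a form of a lemma of Fleischer [1]. The global accounting of surplus and deficit, the counterexample, and the corrected ratio are new to our knowledge. Every fact that we use is proved below.

## 3 Preliminaries

We use the model of [1, 2], with $C,T>0$. The input is a finite sequence of requests $(t_i,p_i)$ with times $0\le t_1<t_2<\cdots$ and regular prices $p_i\ge0$. A card bought at time $t$ is valid in $[t,t+T)$. For an interval $I$, its *cost* is $c(I):=\sum_{i:\,t_i\in I}p_i$. We write $x^+:=\max\{x,0\}$.

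When a request arrives at a time $t$ at which PFSUM holds no valid card, the algorithm obtains a prediction $\hat c([t,t+T))$ of $c([t,t+T))$. It buys a card at $t$ if and only if

$$
c((t-T,t])\ge\gamma\qquad\text{and}\qquad \hat c([t,t+T))\ge\gamma .
$$

As in [2], the first sum counts all requests at their regular prices, including those that were discounted.

We write $\mathsf{PFSUM}$ and $\mathsf{OPT}$ for the total online and optimal offline costs. The ratio $\mathtt{CR}_{\mathsf{PFSUM}}(\eta)$ is the supremum of $\mathsf{PFSUM}/\mathsf{OPT}$ over the inputs on which every prediction has absolute error at most $\eta$. Our lower-bound instances have maximum error exactly $\eta$, so requiring equality gives the same ratio.

We let offline solutions buy cards at any time, even while another card is valid. This does not change $\mathsf{OPT}$, since a purchase can be postponed to the next request not covered by earlier cards, or dropped if there is none.

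**Lemma 3.1.** *There is an optimal solution whose cards have disjoint validity intervals $W_1,\dots,W_k$, and such that every interval $(t-T,t]$ of cost at least $\gamma$ meets some $W_i$.*

*Proof.* Take an optimal solution with as many cards as possible, which exists because $C>0$. In chronological order, postpone each card until its predecessor has expired. This keeps the number of cards and uncovers no request.

Suppose that an interval $(t-T,t]$ of cost at least $\gamma$ now meets no card. An extra card at its first request costs $C$ and saves at least $(1-\beta)\gamma=C$. This gives an optimal solution with more cards, a contradiction. ∎

## 4 The Competitive Ratio of PFSUM

Throughout, let

$$
\theta:=\min\{\eta,\gamma\},\qquad L:=2\gamma+\eta .
$$

### 4.1 Surplus and Deficit

Let PFSUM buy cards at times $\mu_1<\dots<\mu_m$. The disjoint intervals $N_j:=[\mu_j,\mu_j+T)$ are the *on phases*, and the remaining time forms the *off phases*. The purchase rule and the error bound give three facts.

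- **(F1)** $c((\mu_j-T,\mu_j])\ge\gamma$ for every $j$.
- **(F2)** $c(N_j)\ge\gamma-\theta$ for every $j$, because the prediction at $\mu_j$ was at least $\gamma$ and costs are nonnegative.
- **(F3)** If a request at time $t$ in an off phase has $c((t-T,t])\ge\gamma$, then $c([t,t+T))<\gamma+\eta$, because its prediction must have been below $\gamma$.

Define the total surplus and the total deficit by

$$
S:=\sum_{j}\big(c(N_j)-\gamma\big)^+,\qquad D:=\sum_j d_j,\quad\text{where } d_j:=\big(\gamma-c(N_j)\big)^+ .
$$

Fix the optimal solution of Lemma 3.1. Let $X$ and $U$ be the total regular prices of the requests that it covers and leaves uncovered, respectively. Compared with paying regular prices, the $j$-th card of PFSUM changes its bill by $C-(1-\beta)c(N_j)=(1-\beta)(\gamma-c(N_j))$. Hence

$$
\mathsf{PFSUM}=X+U+(1-\beta)(D-S),\qquad \mathsf{OPT}=kC+\beta X+U.\tag{3}
$$

The first lemma says that whatever an optimal card covers beyond $L$ reappears as surplus.

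**Lemma 4.1 (Surplus).** $S\ge(X-kL)^+$.

*Proof.* Let $W=[\tau,\tau+T)$ be one of the $W_i$. Since on phases also have length $T$, the interval $W$ consists of a prefix $[\tau,a)$ inside one on phase, a middle part $[a,b)$ inside an off phase, and a suffix $[b,\tau+T)$ inside another on phase. Any of these may be empty. Let $u$ and $w$ be the costs of the prefix and the suffix.

Let $t$ be the time of the first request in $[a,b)$ with $c([\tau,t])\ge\gamma$. If there is none, let $t=b$. We bound the cost on each side of $t$.

- We have $c([\tau,t))\le\max\{u,\gamma\}$. This cost is $u$ if $[a,t)$ contains no request, and otherwise it is below $\gamma$ by the choice of $t$.
- We have $c([t,\tau+T))\le\max\{w,\gamma+\eta\}$. This cost is $w$ if $t=b$, and otherwise (F3) applies because $[\tau,t]\subseteq(t-T,t]$.

Adding the two bounds gives

$$
c(W)-L\le(u-\gamma)^++(w-\gamma)^+=\sum_j\big(c(W\cap N_j)-\gamma\big)^+ .
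$$

The $W_i$ are disjoint, so $\sum_i(c(W_i\cap N_j)-\gamma)^+\le(c(N_j)-\gamma)^+$ for each $j$. Summing over $W_1,\dots,W_k$ therefore yields $X-kL\le S$. Also $S\ge0$. ∎

The second lemma charges each deficit to the gap that follows its card. The last card uses the initial gap instead.

**Lemma 4.2 (Deficit).** $D\le k\theta+\min\{U,k\theta\}$.

*Proof.* Assume $m\ge1$, as otherwise $D=0$. Define the closed gaps

$$
G_j:=[\mu_j+T,\mu_{j+1}]\quad(1\le j<m),\qquad G_m:=[0,\mu_1].
$$

By (F2), $d_j\le\theta$. We also have $d_j\le c(G_j)$. For $j<m$, this follows from (F1) because $N_j\cup G_j\supseteq(\mu_{j+1}-T,\mu_{j+1}]$. For $j=m$, (F1) gives $c(G_m)\ge\gamma$.

Points in different gaps are at least $T$ apart, so each half-open interval $W_i$ meets at most one gap. Thus at most $k$ gaps meet an optimal card, and their deficits total at most $k\theta$. The other gaps are disjoint and contain only uncovered requests, so their deficits total at most $U$. Hence $D\le k\theta+U$.

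Next, the $m$ intervals $(\mu_j-T,\mu_j]$ are disjoint and have length $T$, so each $W_i$ meets at most two of them. Each of them meets some $W_i$, by (F1) and Lemma 3.1. Hence $m\le2k$, and $D\le 2k\theta$. ∎

### 4.2 Upper Bound

For $z\ge0$, define

$$
\rho(z):=\frac{L+(1-\beta)\theta+(2-\beta)z}{C+\beta L+z}.
$$

Since $L\ge\gamma$, we have $L\ge C+\beta L$, and so $\rho(z)\ge1$. Since $(1-\beta)\theta\le C$ and $\beta(2-\beta)\le1$, we also have $\beta\rho(z)\le1$.

**Proposition 4.3.** $\mathsf{PFSUM}\le\max\{\rho(0),\rho(\theta)\}\cdot\mathsf{OPT}$.

*Proof.* If $k=0$, then $X=0$, and $D=0$ by Lemma 4.2, so (3) gives $\mathsf{PFSUM}\le\mathsf{OPT}$. Otherwise, put $z:=\min\{U/k,\theta\}$ and $Y:=X-kL$. The two lemmas say that $S\ge Y^+$ and $D\le k(\theta+z)$. Substituting into (3),

$$
\begin{aligned}
\mathsf{PFSUM}&\le k\big[L+(1-\beta)\theta+(2-\beta)z\big]+(U-kz)+\min\{Y,\beta Y\},\\
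\mathsf{OPT}&= k\big[C+\beta L+z\big]+(U-kz)+\beta Y .
\end{aligned}
$$

Each of the three terms in the first line is at most $\rho(z)$ times the corresponding term in the second:

- for the first term, this is the definition of $\rho$;
- for the second, it follows from $U-kz\ge0$ and $\rho(z)\ge1$;
- for the third, $\beta\le\beta\rho(z)\le1$ places $\rho(z)\beta Y$ between $\beta Y$ and $Y$, whatever the sign of $Y$.

Thus $\mathsf{PFSUM}\le\rho(z)\,\mathsf{OPT}$. As a ratio of positive affine functions, $\rho$ is monotone on $[0,\theta]$, so its maximum is at an endpoint. ∎

### 4.3 Tightness

**Proposition 4.4.** $\mathtt{CR}_{\mathsf{PFSUM}}(\eta)\ge\rho(0)$ *for all $\eta\ge0$, and* $\mathtt{CR}_{\mathsf{PFSUM}}(\eta)\ge\rho(\theta)$ *for $0<\eta<\gamma$.*

*Proof.* Rescale time so that $T=10$, and let $\epsilon>0$ be sufficiently small.

For $\eta=0$, take the requests $(1,\gamma-\epsilon)$ and $(2,\gamma)$. PFSUM buys at time 2 and pays $2\gamma-\epsilon$, while buying at time 1 costs at most $(1+\beta)\gamma$. The quotient tends to $\rho(0)$ as $\epsilon\to0$.

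For $\eta>0$, take the *head* in the table below. If $\eta<\gamma$, append $n\ge0$ copies of the *block*, shifted in time by $0,23,\dots,23(n-1)$. Predictions that are not shown are exact, and blank entries are not needed to determine the action.

| | Time $t$ | Price | $c((t-T,t])$ | $c([t,t+T))$ | Prediction | PFSUM |
|---|---|---|---|---|---|---|
| Head | 1 | $\gamma-\epsilon$ | $\gamma-\epsilon$ | | | full price |
| | 2 | $\eta+\theta-2\epsilon$ | | $\gamma+\eta-\epsilon$ | $\gamma-\epsilon$ | full price |
| | 3 | $\epsilon$ | $\gamma+\eta+\theta-2\epsilon$ | $\gamma-\theta+\epsilon$ | $\gamma+\epsilon$ | buys |
| | 9 | $\gamma-\theta$ | | | | discounted |
| Block | 13 | $\eta$ | | $\eta+\epsilon$ | $\eta+\epsilon$ | full price |
| | 14 | $\epsilon$ | $\gamma+\epsilon$ | $\gamma-\eta+\epsilon$ | $\gamma+\epsilon$ | buys |
| | 23 | $\gamma-\eta$ | | | | discounted |
| | 24 | $\eta-\epsilon$ | $\gamma-\epsilon$ | | | full price |
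| | 25 | $2\eta-2\epsilon$ | | $\gamma+\eta-\epsilon$ | $\gamma-\epsilon$ | full price |
| | 26 | $\epsilon$ | $\gamma+2\eta-2\epsilon$ | $\gamma-\eta+\epsilon$ | $\gamma+\epsilon$ | buys |
| | 32 | $\gamma-\eta$ | | | | discounted |

The maximum error is exactly $\eta$. When blocks are present, $\theta=\eta$, so the last two requests of the block repeat those of the head 23 time units later. PFSUM therefore behaves identically in every copy.

Compare PFSUM with the offline solution that buys at time 1 and at the third request of every block. As $\epsilon\to0$, the costs tend to the following values.

- On the head, PFSUM pays $\gamma+\eta+\theta+C+\beta(\gamma-\theta)=L+(1-\beta)\theta$. The offline solution pays $C+\beta L$. The quotient is $\rho(0)$.
- On each block, PFSUM pays $4\eta+2C+2\beta(\gamma-\eta)=L+(3-2\beta)\eta$. The offline solution pays $C+\beta L+\eta$. The quotient is $\rho(\theta)$.

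Taking $n=0$ proves the first claim, and letting $n\to\infty$ proves the second. ∎

It remains to see which endpoint is larger.

**Theorem 4.5.** *For all $C,T>0$ and $0\le\beta<1$,*

$$
\mathtt{CR}_{\mathsf{PFSUM}}(\eta)=\begin{cases}
\dfrac{2\gamma+(4-2\beta)\eta}{(1+\beta)(\gamma+\eta)} & 0\le\eta<\dfrac{\beta\gamma}{2-\beta},\\[3mm]
\dfrac{2\gamma+(2-\beta)\eta}{(1+\beta)\gamma+\beta\eta} & \dfrac{\beta\gamma}{2-\beta}\le\eta\le\gamma,\\[3mm]
\dfrac{(3-\beta)\gamma+\eta}{(1+\beta)\gamma+\beta\eta} & \eta>\gamma.
\end{cases}
$$

*This equals $R(\eta)$ if $\eta=0$ or $\eta\ge\beta\gamma/(2-\beta)$, and is strictly larger otherwise.*

*Proof.* Substituting $C=(1-\beta)\gamma$ shows that $\rho(0)=R(\eta)$. The derivative of $\rho$ has the sign of

$$
(2-\beta)(C+\beta L)-L-(1-\beta)\theta=(1-\beta)\big[\beta\gamma-(1-\beta)\eta-\theta\big],
$$

which is positive exactly when $\eta<\beta\gamma/(2-\beta)$. In that range, $\theta=\eta<\gamma$, and the larger endpoint value is $\rho(\eta)$. This is the first expression in the theorem, and it strictly exceeds $\rho(0)$ when $\eta>0$. Outside that range, the larger value is $\rho(0)$. Propositions 4.3 and 4.4 complete the proof. ∎

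At $\eta=0$, the theorem shows that PFSUM is $2/(1+\beta)$-consistent. For $\beta>0$, the inequality $\beta\rho(z)\le1$ shows that it is $1/\beta$-robust.

## 5 A Numerical Example

The failure of (1) can be checked by hand. Let $\beta=1/2$, $C=500$, $T=10$ and $\eta=100$, so that $\gamma=1000$. The head and one block with $\epsilon=1$ give the following input.

| Time | 1 | 2 | **3** | 9 | 13 | **14** | 23 | 24 | 25 | **26** | 32 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Price | 999 | 198 | 1 | 900 | 100 | 1 | 900 | 99 | 198 | 1 | 900 |

The predictions are 100 too low at times 2 and 25, 100 too high at times 3, 14 and 26, and exact elsewhere.

PFSUM buys at the three bold times. It pays $1500$ for cards, $1351.5$ for discounted tickets and $1594$ for the other tickets. Buying at times 1 and 23 instead costs $1000+2098+101=3199$. Therefore

$$
\frac{\mathsf{PFSUM}}{\mathsf{OPT}}\ge\frac{4445.5}{3199}>1.389,\qquad\text{whereas}\qquad R(100)=\frac{43}{31}<1.388 .
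$$

Each further block adds $2298$ to the online cost and $1650$ to the cost of the offline solution. Since $2298/1650>1.39$, no additive constant can restore (1).

## 6 Discussions and Conclusions

We have determined the competitive ratio of PFSUM for every prediction error from two inequalities, one for surplus and one for deficit. The proof looks at one optimal card at a time and then sums, so it never follows a chain of overlapping cards. The parameter $\theta$ lets the same calculation cover small and large errors.

The correction affects only small positive errors. For $0<\beta<1$, PFSUM beats the optimal deterministic prediction-free ratio $2-\beta$ exactly when $\eta<\beta\gamma/(2-\beta)$, which is the same threshold that (1) would give.

## Appendix A: The Discrepancy with [2]

In the terminology of [2], the two schedules in Section 5 form a Pattern IV followed by a non-augmented Pattern VI. This combination is treated in Appendix A.7.2 of [2].

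That argument starts from the valid inequality $s_{4x}+s_{4x+1}+s_{4x+2}\ge\gamma$. Here $s_{4x}+s_{4x+1}$ is the cost of the last on phase of Pattern IV, and $s_{4x+2}$ is the cost of the following off phase (the inequality is valid provided the request that ends this off phase is counted with it). In Case I, the term $s_{4x+2}$ is first removed from the numerator and the denominator of the cost ratio. The inequality is then applied as though it said $s_{4x}+s_{4x+1}\ge\gamma$.

In our example, $s_{4x}+s_{4x+1}=901<\gamma$ and $s_{4x+2}=100$. The step thus credits PFSUM with a discount on a ticket for which it paid the full price. In our analysis, this loss is the term $\min\{U,k\theta\}$ in Lemma 4.2.
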